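# One rival at a time: a short proof of the Doublethink error rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian test is easier to trust when its frequentist error rate is known. The main theorem of Fryer, Arning and Wilson equates the false positive rate of their model-averaged 'Doublethink' test, asymptotically, with a chi-squared tail probability. Their argument combines posterior consistency, likelihood asymptotics and regular variation. Here we give an elementary proof. Outside an event of negligible probability, the squared length of the standardized score is at most slightly more than $\log n$. That is enough for one false variable to overcome its prior penalty, but not for two, so false rejection splits into disjoint one-variable events. A single change of measure evaluates them, and also repairs an interchange of limits in the original proof. We make explicit a global condition on the likelihood, and show that the theorem is false if it is dropped. The same proof gives the exact asymptotic familywise error rate, and extends the uniform convergence theorem from two variables to any fixed number.

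*Keywords*: Bayesian model averaging, change of measure, false positive rate, familywise error rate, moderate deviations

## 1. Introduction

Whether a variable appears to matter in a regression can depend on the variables fitted alongside it. Model averaging allows for this, but yields posterior odds, whose frequentist meaning is not obvious. Building on the Bayes factors of Johnson (2005, 2008), Fryer, Arning and Wilson (2023; hereafter FAW) proposed a calibration. Their Theorem 2 gives the false positive rate (FPR) of the model-averaged test as a chi-squared tail probability, with vanishing relative error. Their Theorem 3 deduces a bound on the familywise error rate (FWER). Their Theorem 4 gives a uniform version for two variables by a separate, longer argument.

Related questions have a long history. Rubin and Sethuraman (1965) showed that Bayes tests reject at moderate deviations, of order $\sqrt{\log n}$ standard errors, a theme revisited by Datta et al. (2026). Aerts, Claeskens and Hart (2004) obtained null distributions for model averages based on the Bayesian information criterion (BIC), in terms of sums of exponentiated chi-squared variables. Fuh and Pang (2026) derived the overfitting rate of the BIC for nested hidden Markov models, using a tail-equivalence condition on the likelihood ratio.

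The only earlier argument we know for the Doublethink theorem is FAW's own. It first finds the limiting distribution of the scaled odds, using the theorems of Wilks, Doob and Schwartz. It then finds the tail of that limit, using regular variation, a bivariate Normal tail expansion and a lemma of Davis and Resnick (1996). The two stages are joined by an interchange of limits (their Appendix D, Step 1). That step is not justified: uniform convergence of distribution functions controls absolute error, whereas the probability in question tends to zero.

In this paper, we keep FAW's insight that one large term dominates the odds, but obtain it from a deterministic inequality at finite $n$. No limiting distribution of the odds is needed. The only limit theorem used is the Berry–Esseen inequality in one dimension. Remark 1 explains how our hypotheses relate to FAW's.

## 2. The model-averaged test in a general regression

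**Definition 1 (Regression problem).** Outcomes $y_1,\dots,y_n$ are independent, with densities $p_i(y;\theta)=p(y;x_i,\theta)$. The parameter $\theta=(\beta,\gamma)\in\mathbb R^d$ consists of $\nu$ regression coefficients and $d-\nu$ nuisance parameters. Write $\ell_i(\theta)=\log p_i(y_i;\theta)$ and $\ell=\sum_i\ell_i$. For $s\subseteq\{1,\dots,\nu\}$, let
$$\omega_s=\{\theta:\beta_j=0\text{ for all }j\notin s\}.$$
The true parameter is $\tilde\theta$, and the true model is $\tilde s=\{j:\tilde\beta_j\neq0\}$.

**Definition 2 (Doublethink test; FAW).** Fix $\mu,h,\tau>0$, and put $\xi_n=h/(n+h)$ and $\varepsilon_n=\mu\sqrt{\xi_n}$, so that $\varepsilon_n\asymp n^{-1/2}$. The posterior odds of model $s$ versus model $s'$ are
$$\mathrm{PO}_{s:s'}=\varepsilon_n^{|s|-|s'|}R_{s:s'}^{\,1-\xi_n},\qquad \log R_{s:s'}=\sup_{\omega_s}\ell-\sup_{\omega_{s'}}\ell .$$
For a proper subset $v$ of the variables, the test rejects $\omega_v$ when
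$$\mathrm{PO}_v:=\frac{\sum_{s\not\subseteq v}\mathrm{PO}_{s:s'}}{\sum_{s\subseteq v}\mathrm{PO}_{s:s'}}\ \ge\ \tau. \tag{1}$$
The ratio does not depend on the reference model $s'$. FAW denote it $\mathrm{PO}_{\mathcal A_v:\mathcal O_v}$.

**Definition 3 (Negligible events).** By Mills' ratio (Appendix B),
$$G(x):=\Pr(\chi_1^2\ge2\log x)\sim\frac1{x\sqrt{\pi\log x}},\qquad x\to\infty. \tag{2}$$
Thus $G(a/\varepsilon_n)\asymp(n\log n)^{-1/2}$ for fixed $a>0$. We call an event *negligible* if its probability under $\tilde\theta$ is $o((n\log n)^{-1/2})$.

**Remark 1 (Hypotheses).** We assume conditions (R1)–(R3) of Appendix A. Conditions (R1) and (R2) are FAW's smoothness and moment conditions. One of theirs is ambiguous as printed, and Appendix A states the reading we use.

Condition (R3) is global. It asks that the likelihood be unimodal, or else that $\tilde\theta$ be identifiable and remote parameter values rarely fit well. FAW assume informally that the likelihood is approximately Normal in shape, but their list of conditions contains nothing of this kind. Example 1 shows that such a condition cannot be omitted.

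## 3. The false positive rate converges pointwise because only one model can rival the truth

**Definition 4 (Standardized coordinates).** Let $I$ be the average Fisher information per observation at $\tilde\theta$, and put
$$\theta(u)=\tilde\theta+(nI)^{-1/2}u,\qquad \lambda(u)=\ell(\theta(u))-\ell(\tilde\theta),\qquad Z=\nabla\lambda(0).$$
Write $P_u$ and $\mathbb E_u$ for probability and expectation under $\theta(u)$. Let $B=\{u:|u|\le\log n\}$, and let $c=\eta/8$, with $\eta$ as in (R2). Let $Q$ be the event that $\|\nabla^2\lambda(u)+\mathrm{Id}\|\le n^{-c}$ throughout $B$.

On $Q$, Taylor's theorem gives, for all $u\in B$,
$$|\nabla\lambda(u)-(Z-u)|\le n^{-c}\log n,\qquad \left|\lambda(u)-\left(u\cdot Z-\tfrac12|u|^2\right)\right|\le n^{-c}\log^2n. \tag{3}$$

Three lemmas say that a regular likelihood behaves like a Normal one, to the accuracy we need. All three are immediate when the likelihood is exactly Normal.

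**Lemma 1 (The log-likelihood is quadratic near the truth).** Uniformly in $u\in B$,
$$P_u(Q^{\mathsf c})=O(n^{-1/2-c}),\qquad \operatorname{Var}_u\nabla\lambda(u)=\mathrm{Id}+O(n^{-1/2}\log n).$$

*Proof.* By the inequalities of Chebyshev and Markov. See Appendix C. ∎

**Lemma 2 (The score has Normal tails).** For non-random unit vectors $e=e_n$ and thresholds $t=t_n\in[1,\log n]$,
$$P_0(e\cdot Z\ge t,\ Q)\sim1-\Phi(t).$$
Consequently, $\{|Z|^2>b\log n\}$ is negligible for every fixed $b>1$.

*Proof.* By a change of measure from $P_0$ to $P_{te}$. See Appendix C. ∎

**Lemma 3 (The likelihood is small away from the truth).** Outside a negligible event, $\lambda(u)\le-\nu\log n$ for all $u\notin B$.

*Proof.* By (R3). See Appendix C. ∎

**Theorem 1 (False positive rate in large samples; FAW Theorem 2).** Let $k=\nu-|v|\ge1$. For every $\tilde\theta\in\omega_v$ at which (R1)–(R3) hold,
$$\lim_{n\to\infty}\frac{\Pr(\mathrm{PO}_v\ge\tau;\tilde\theta)}{\Pr\left(\chi^2_1\ge2\log\dfrac{\tau}{k\,\mu\sqrt{\xi_n}}\right)}=1. \tag{4}$$

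*Proof.* By Lemmas 1–3 and Pythagoras' theorem. See Appendix D. ∎

The idea is to treat $|Z|^2$ as a budget. Each false variable costs about $\log n$ on the deviance scale, and by Lemma 2 the budget is at most $b\log n$, with $b$ as close to 1 as we please. This cannot pay for two false variables, whether they sit in one model or in two different models. A false rejection is therefore caused by exactly one of the $k$ tested variables, and each causes it with probability asymptotic to $G(\tau/\varepsilon_n)$.

## 4. The familywise error rate has an exact pointwise limit

**Theorem 2 (Familywise error rate in large samples).** If (R1)–(R3) hold at $\tilde\theta$, then
$$\lim_{n\to\infty}\frac{\Pr(\text{some true null hypothesis is rejected};\tilde\theta)}{\Pr\left(\chi^2_1\ge2\log\dfrac{\tau}{\nu\,\mu\sqrt{\xi_n}}\right)}=1-\frac{|\tilde s|}{\nu}.$$
In particular the limit is at most 1, which gives FAW's Theorem 3.

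*Proof.* If $|\tilde s|=\nu$, no null hypothesis is true. Otherwise the true nulls are the $\omega_v$ with $v\supseteq\tilde s$. Shrinking $v$ moves terms from the denominator of (1) to the numerator, which is the closed testing property in FAW's Theorem 1. So some true null is rejected exactly when $\mathrm{PO}_{\tilde s}\ge\tau$. Apply Theorem 1 with $v=\tilde s$, and then (2). ∎

## 5. Convergence is uniform in the Normal linear model with any number of variables

**Theorem 3 (Uniform convergence under a minimum effect size).** Let $y\sim\mathcal N(X\theta,\sigma^2\mathrm{Id})$, with $\sigma$ known and the eigenvalues of $X^TX/n$ bounded away from $0$ and $\infty$. Fix $\beta_{\min}>0$. Then (4) holds uniformly over all $\tilde\theta\in\omega_v$ whose non-zero coefficients satisfy $|\tilde\beta_j|\ge\beta_{\min}$.

*Proof.* Here $I$ does not depend on $\tilde\theta$, the score $Z$ is standard Normal, and $\lambda(u)=u\cdot Z-\frac12|u|^2$ for all $u$. Lemmas 1–3 therefore hold with bounds free of $\tilde\theta$.

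The proof in Appendix D then involves $\tilde\theta$ in only two ways. One is through $\tilde s$, which takes finitely many values. The other is the requirement that $\theta(B)$ miss $\omega_s$ whenever $s\not\supseteq\tilde s$. This holds once the radius of $\theta(B)$, which is $O(n^{-1/2}\log n)$, falls below $\beta_{\min}$. ∎

FAW's Theorem 4 is the upper bound in the case of an intercept and two imperfectly correlated variables.

## 6. Local conditions alone do not control the false positive rate

The following example is in the spirit of Bahadur (1958), except that the maximum likelihood estimator remains consistent.

**Example 1 (Inflation by one remote observation).** Take $d=\nu=1$ and $\tilde\beta=0$. Let the outcomes be independent with density
$$p_\beta(y)=\tfrac12q(y)+\tfrac12\varphi(y-\operatorname{arsinh}\beta),\qquad q(y)\propto\frac1{(2+|y|)\log^{9/4}(2+|y|)},$$
where $\varphi$ is the standard Normal density and $q$ is a probability density. This model satisfies (R1), (R2) and FAW's conditions (a)–(f). It is identifiable, and its maximum likelihood estimator is consistent. Yet the FPR is at least a constant times $n^{-1/4}$ for large $n$, so the ratio in (4) diverges. See Appendix E.

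## 7. Discussion

The proof separates two questions. The first is why model averaging multiplies a one-variable error rate by $k$, regardless of the correlation between variables. One bound on $|Z|$ answers it. That bound replaces the arguments from posterior consistency, asymptotic independence and regular variation. It also makes a separate proof of uniform convergence unnecessary.

The second question is why a chi-squared approximation stays accurate for probabilities of order $(n\log n)^{-1/2}$. Wilks' theorem does not reach that far. Lemma 2 does, using only $2+\eta$ moments of the score, because the model's own likelihood ratio serves as the exponential tilt.

The supporting techniques are classical. Tilting followed by a Normal approximation is due to Cramér (1938) and Bahadur and Ranga Rao (1960). Changing measure to an alternative is standard for likelihood ratios (Woodroofe, 1978; Siegmund, Yakir and Zhang, 2010), and Ermakov (2012) studied sharp moderate deviations in parametric models under weak moment assumptions. The Hellinger argument in Lemma 3 follows Le Cam (1973) and Ibragimov and Has'minskii (1981).

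The practical limitations identified by FAW remain. The results hold for fixed $\nu$, $\mu$, $h$ and $\tau$. They do not rule out finite-sample inflation when a tested variable is strongly correlated with one that has a small non-zero effect.

## References

Aerts, M., G. Claeskens and J. D. Hart (2004). Bayesian-motivated tests of function fit and their asymptotic frequentist properties. *Ann. Statist.* 32, 2580–2615.

Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* 20, 207–210.

Bahadur, R. R. and R. Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736, 5–23.

Datta, J., N. G. Polson, V. Sokolov and D. Zantedeschi (2026). A new look at Bayesian testing. arXiv:2602.11132.

Davis, R. A. and S. I. Resnick (1996). Limit theory for bilinear processes with heavy-tailed noise. *Ann. Appl. Probab.* 6, 1191–1210.

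Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. arXiv:1206.1465.

Fryer, H. R., N. Arning and D. J. Wilson (2023). Doublethink: simultaneous Bayesian-frequentist model-averaged hypothesis testing. arXiv:2312.17566. Numbering follows the version of 9 May 2025.

Fuh, C.-D. and T. Pang (2026). Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Statist. Soc. B* 67, 689–701.

Johnson, V. E. (2008). Properties of Bayes factors based on test statistics. *Scand. J. Statist.* 35, 354–368.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

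Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Rubin, H. and J. Sethuraman (1965). Bayes risk efficiency. *Sankhyā A* 27, 347–356.

Siegmund, D., B. Yakir and N. Zhang (2010). Tail approximations for maxima of random fields by likelihood ratio transformations. *Sequential Anal.* 29, 245–262.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. *Ann. Statist.* 6, 72–84.

# Supplementary information

## Appendix A. Regularity conditions

Let $K$ be a compact convex neighbourhood of $\tilde\theta$. All bounds are uniform in $i$, in large $n$, and in $\theta$ near $\tilde\theta$.

**(R1) Smoothness and information.** Each $\ell_i$ is three times differentiable, with third partial derivatives bounded on $K$ by $H_i=H_i(y_i)$. The usual identities hold:
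$$\mathbb E_\theta\nabla\ell_i(\theta)=0,\qquad \operatorname{Var}_\theta\nabla\ell_i(\theta)=-\mathbb E_\theta\nabla^2\ell_i(\theta).$$
The smallest eigenvalue of $I=n^{-1}\operatorname{Var}_{\tilde\theta}\nabla\ell(\tilde\theta)$ is bounded away from zero.

**(R2) Moments.** For some $\eta\in(0,1]$, the following are bounded:
$$\mathbb E_\theta|\nabla\ell_i(\theta)|^{2+\eta},\qquad \mathbb E_\theta\|\nabla^2\ell_i(\tilde\theta)\|^2,\qquad \mathbb E_\theta H_i^{1+\eta}.$$
In particular, the eigenvalues of $I$ are bounded above.

**(R3) Global behaviour.** At least one of the following holds.

(i) The likelihood is unimodal, meaning that every set $\{\theta:\ell(\theta)>a\}$ is connected.

(ii) The event $\{\sup_{\theta\notin K}\ell(\theta)>\ell(\tilde\theta)-\nu\log n\}$ is negligible. Also $\tilde\theta$ is identifiable, meaning that
$$D(\theta)=\frac1n\sum_i\int\left(\sqrt{p_i(y;\theta)}-\sqrt{p_i(y;\tilde\theta)}\right)^2dy$$
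is bounded away from zero on $K$ outside each neighbourhood of $\tilde\theta$.

Case (i) covers all concave log-likelihoods, including logistic and Poisson regression. It also covers Normal regression with unknown log-variance, whose log-likelihood is concave in $1/\sigma$ and the coefficients divided by $\sigma$. For identically distributed observations, the condition on $D$ in (ii) is ordinary identifiability, by Fatou's lemma and compactness. Random covariates are included by treating $(x_i,y_i)$ as the observation.

*Relation to FAW's Appendix A.* Condition (R1) consists of their (a), their (c) taken uniformly in $n$, the envelope in their (d), and the identities that their (b) is there to supply. The first and third bounds in (R2) are their (f) and (d).

Their (e) introduces two neighbouring parameter values, but the displays in (e) and (f) show only one. We read those displays with the expectation at one value and the derivative at the other. The middle bound in (R2) then follows from the identity
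$$\nabla^2\ell_i(\tilde\theta)a=\nabla\ell_i(\tilde\theta+a)-\nabla\ell_i(\tilde\theta)-\int_0^1(1-t)\,\nabla^3\ell_i(\tilde\theta+ta)[a,a]\,dt$$
for small fixed vectors $a$. It also follows if the envelope in their (b) has bounded second moment. We use this reading only to obtain that bound, and we do not claim the theorem without it.

## Appendix B. Background theory

*Mills' ratio.* For $t>0$,
$$\frac{t\,\varphi(t)}{1+t^2}\le1-\Phi(t)\le\frac{\varphi(t)}{t}.$$

*Berry–Esseen inequality* (Petrov, 1995, Chapter 5). Let $Y$ be a sum of independent centred variables $Y_i$, with total variance $\sigma^2>0$, and let $0<\eta\le1$. For an absolute constant $C$,
$$\sup_x|\Pr(Y\le\sigma x)-\Phi(x)|\le C\sigma^{-2-\eta}\sum_i\mathbb E|Y_i|^{2+\eta}.$$

*Wald's consistency theorem* (van der Vaart, 1998, Theorem 5.14), used only in Example 1. Let the $y_i$ be independent and identically distributed, and let $m_\beta(y)$ be continuous in $\beta$ on a compact metric space, with $\mathbb E\sup_\beta m_\beta<\infty$. If $\mathbb Em_\beta$ has a unique maximizer, then maximizers of $\sum_im_\beta(y_i)$ converge to it in probability.

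## Appendix C. Proofs of Lemmas 1–3

Throughout, $n$ is large, $C$ is a positive constant that may change between uses, and $r_n=n^{-1/2}\log n$.

### Proof of Lemma 1

Let $u\in B$, $\theta=\theta(u)$ and $\Delta=\theta-\tilde\theta=O(r_n)$. Put $J=-\nabla^2\ell(\tilde\theta)/n$ and $\bar H=n^{-1}\sum_iH_i$. For any entry $f$ of $\nabla^2\ell_i(\tilde\theta)$, Fubini's theorem, Cauchy–Schwarz and (R2) give
$$\mathbb E_\theta f-\mathbb E_{\tilde\theta}f=\int_0^1\mathbb E_{\tilde\theta+t\Delta}\left[f\;\Delta\cdot\nabla\ell_i(\tilde\theta+t\Delta)\right]dt=O(r_n).$$
Hence $\mathbb E_uJ=I+O(r_n)$. By the mean value theorem,
$$\left\|n^{-1}\nabla^2\ell(\theta(w))+J\right\|\le Cr_n\bar H\qquad\text{for all }w\in B.$$
Setting $w=u$ and taking expectations proves the variance claim, by (R1).

The same two estimates show that $Q$ can fail only if $\|J-\mathbb E_uJ\|$ or $r_n\bar H$ exceeds $n^{-c}/C$. By Chebyshev's and Markov's inequalities, these events have probabilities $O(n^{2c-1})$ and $O((n^cr_n)^{1+\eta})$. Both are $O(n^{-1/2-c})$ because $c=\eta/8\le1/8$. ∎

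### Proof of Lemma 2

*Step 1. Change the measure.* Put $u=te\in B$ and $X=e\cdot Z-t$. On $Q$, (3) gives $\lambda(u)=t^2/2+tX+o(1)$. Since $dP_0/dP_u=\exp(-\lambda(u))$,
$$P_0(X\ge0,\ Q)\sim\exp(-t^2/2)\;\mathbb E_u\left[\exp(-tX);\ X\ge0,\ Q\right]. \tag{C1}$$

*Step 2. Apply the Normal approximation.* Under $P_u$, the variable $Y=e\cdot\nabla\lambda(u)$ is a sum of independent centred terms. Its variance is $1+O(r_n)$ by Lemma 1, and the absolute moments of order $2+\eta$ of its terms sum to $O(n^{-\eta/2})$. On $Q$, (3) gives $|X-Y|\le n^{-c}\log n$. So, for a standard Normal $N$, the Berry–Esseen inequality and Lemma 1 give
$$P_u(0\le X\le x,\ Q)=\Pr(0\le N\le x)+O(n^{-c}\log n),$$
uniformly in $x\ge0$. Integrating against the density $t\exp(-tx)$ on $x>0$ shows that the expectation in (C1) equals
$$\mathbb E[\exp(-tN);N\ge0]+O(n^{-c}\log n)=\exp(t^2/2)(1-\Phi(t))+O(n^{-c}\log n).$$
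By Mills' ratio the main term is at least $1/(C\log n)$, so it dominates the error. This proves the first claim.

*Step 3. Bound the length of the score.* Fix $b'\in(1,b)$. Choose finitely many unit vectors $e$ such that $\max_e e\cdot z\ge\sqrt{b'/b}\,|z|$ for all $z\in\mathbb R^d$. A union bound with $t=\sqrt{b'\log n}$ gives
$$P_0(|Z|^2>b\log n)\le P_0(Q^{\mathsf c})+O(n^{-b'/2}),$$
which is negligible. ∎

### Proof of Lemma 3

*Case (i).* By Lemmas 1 and 2, we may assume that $Q$ holds and $|Z|^2\le2\log n$. Then (3) gives $\lambda=-(\frac12+o(1))\log^2n$ on the boundary of $B$. The connected set $\{\lambda>-\nu\log n\}$ contains $0$ and misses this boundary, so it lies in $B$.

*Case (ii).* We first show that $D(\theta)\ge|\Delta|^2/C$ on $K$, where $\Delta=\theta-\tilde\theta$. The variables $T_i=|\nabla\ell_i(\tilde\theta)|+\|\nabla^2\ell_i(\tilde\theta)\|+H_i$ have bounded means. By (R2) and the inequalities of Hölder and Markov, we can fix $M$ so that every $\mathbb E_0[|\nabla\ell_i(\tilde\theta)|^2;T_i>M]$ is at most half the smallest eigenvalue of $I$. On $\{T_i\le M\}$,
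$$\sqrt{p_i(y_i;\theta)/p_i(y_i;\tilde\theta)}-1=\tfrac12\Delta\cdot\nabla\ell_i(\tilde\theta)+O(|\Delta|^2).$$
Squaring, taking expectations on these events and averaging over $i$ gives $D(\theta)\ge\frac18\Delta^TI\Delta-O(|\Delta|^3)$. This proves the bound near $\tilde\theta$, and identifiability gives it on the rest of $K$.

It follows that, for $\theta=\theta(u)\in K\setminus\theta(B)$,
$$\mathbb E_0\exp(\lambda(u)/2)=\prod_i\int\sqrt{p_i(y;\theta)\,p_i(y;\tilde\theta)}\,dy\le\exp(-nD(\theta)/2)\le\exp(-\log^2n/C).$$
Take an $n^{-2}$-net of $K\setminus\theta(B)$ consisting of $O(n^{2d})$ points of that set. By Markov's inequality and a union bound, $\lambda\le-\nu\log n-1$ on the whole net, except with probability $O(1/n)$.

Also $\sup_K|\nabla\ell|\le C\sum_iT_i\le n^2$, except with probability $O(1/n)$. Moving to the nearest net point then changes $\ell$ by at most 1. This covers $K\setminus\theta(B)$, and (R3) covers the complement of $K$. ∎

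## Appendix D. Proof of Theorem 1

*Step 1. Fix the budget.* For $s\supseteq\tilde s$, the hypothesis $\omega_s$ is a linear subspace $V_s$ in the coordinates $u$. It is spanned by the columns of $I^{1/2}$ that belong to $s$ and to the nuisance parameters. Let $\Pi_s$ be the orthogonal projection onto $V_s$. For $j\notin\tilde s$, let $e_j$ be the residual of column $j$ after projection onto $V_{\tilde s}$, scaled to unit length.

These directions stay apart. Let $m$ and $M$ be the least and greatest eigenvalues of $I$. Expanded in the columns of $I^{1/2}$, the vector $e_j$ has $j$th coefficient at least $M^{-1/2}$, whereas $e_i$ has $j$th coefficient zero for $i\ne j$. Thus $|e_i\pm e_j|^2\ge m/M$, so $|e_i\cdot e_j|\le\rho$ for a constant $\rho\in[0,1)$. The largest eigenvalue of $e_ie_i^T+e_je_j^T$ is $1+|e_i\cdot e_j|$, and therefore
$$(e_i\cdot Z)^2+(e_j\cdot Z)^2\le(1+\rho)|Z|^2,\qquad i\ne j. \tag{D1}$$

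Fix $b$ with $1<b<2/(1+\rho)$, and define
$$\Gamma=Q\cap\{|Z|^2\le b\log n\}\cap\{\lambda\le-\nu\log n\text{ outside }B\}.$$
By Lemmas 1–3, the complement of $\Gamma$ is negligible.

*Step 2. Show that at most one model rivals the truth.* This step is deterministic, and every $o(1)$ is uniform on $\Gamma$.

For $s\supseteq\tilde s$, the quadratic $u\cdot Z-\frac12|u|^2$ is maximized over $V_s$ at $\Pi_sZ$, which lies in $B$. Since $\lambda<0$ outside $B$, (3) gives $\sup_{V_s}\lambda=\frac12|\Pi_sZ|^2+o(1)$. By Pythagoras' theorem, and because $\xi_n|Z|^2=o(1)$,
$$\mathrm{PO}_{s:\tilde s}=(1+o(1))\,\varepsilon_n^{|s|-|\tilde s|}\exp\left(\tfrac12|(\Pi_s-\Pi_{\tilde s})Z|^2\right).$$

There are three kinds of model other than $\tilde s$.

1. *The model omits a true variable.* Then $\omega_s$ lies at a fixed positive distance from $\tilde\theta$, so it misses $\theta(B)$. Hence $\mathrm{PO}_{s:\tilde s}\le\varepsilon_n^{-\nu}n^{-\nu(1-\xi_n)}=o(1)$.

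2. *The model adds two or more variables to $\tilde s$.* Then $\mathrm{PO}_{s:\tilde s}=O(\varepsilon_n^2n^{b/2})=o(1)$, since $b<2$.

3. *The model adds one variable $j$ to $\tilde s$.* Then $\mathrm{PO}_{s:\tilde s}=(1+o(1))W_j$, where $W_j=\varepsilon_n\exp\left(\frac12(e_j\cdot Z)^2\right)$.

By (D1) and the choice of $b$,
$$W_iW_j\le\varepsilon_n^2\,n^{(1+\rho)b/2}=o(1),\qquad i\ne j. \tag{D2}$$
So all but the largest of the $W_j$ are $o(1)$.

Put $W=\max_{j\notin v}W_j$, and take $s'=\tilde s$ in (1). The numerator is $(1+o(1))W+o(1)$. The denominator is at least 1 because $\tilde s\subseteq v$, and by (D2) it is $1+o(1)$ whenever $W\ge\tau$. Hence, for fixed $\delta\in(0,1)$ and large $n$, on $\Gamma$,
$$W\ge(1+\delta)\tau\quad\Longrightarrow\quad\mathrm{PO}_v\ge\tau\quad\Longrightarrow\quad W\ge(1-\delta)\tau. \tag{D3}$$

*Step 3. Add the probabilities.* Fix $a>0$. By (D2), the $k$ events $\Gamma\cap\{W_j\ge a\}$, $j\notin v$, are disjoint for large $n$. Each has probability asymptotic to $G(a/\varepsilon_n)$, by Lemma 2 with $e=\pm e_j$ and $t=\sqrt{2\log(a/\varepsilon_n)}$, since $Q\setminus\Gamma$ is negligible. So, by (2),
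$$P_0(W\ge a,\ \Gamma)\sim k\,G\left(\frac a{\varepsilon_n}\right)\sim\frac\tau a\,G\left(\frac{\tau}{k\varepsilon_n}\right).$$
Take $a=(1\pm\delta)\tau$. By (D3), every limit point of the ratio in (4) lies between $1/(1+\delta)$ and $1/(1-\delta)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix E. Verification of Example 1

We use three properties of $q$. First, $|y|/C\le1/q(y)\le C(1+y^2)$. Second, $\varphi/q$ is bounded. Third, under $\beta=0$, $\Pr(\log|y|>t)\asymp t^{-5/4}$ as $t\to\infty$.

*Step 1. Regularity.* Put $g=\operatorname{arsinh}\beta$ and $z=y-g$. The first three derivatives of $\log p_\beta$ in $g$ are bounded by
$$C(1+|z|)^3\frac{\varphi(z)}{q(y)+\varphi(z)}\le C(1+y^2)\exp(-|z|).$$
The first three derivatives of $g$ in $\beta$ are $O(\exp(-|g|))$. So the first three derivatives of $\log p_\beta$ in $\beta$ are bounded by $C(1+y^2)\exp(-|y|)$, for all $\beta$. This envelope is both bounded and integrable, which gives every domination and moment condition. The score is non-zero for $y\neq g$, so the information is positive. Distinct values of $\beta$ give distinct densities.

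*Step 2. Consistency.* Extend the family to $[-\infty,\infty]$ by $p_{\pm\infty}=q/2$, and put $m_\beta=\log(p_\beta/p_0)$. This is continuous in $\beta$, and is bounded above by the integrable variable $\log(1+1/q(y))$. By Jensen's inequality, $\mathbb Em_\beta<0$ for $\beta\ne0$. Wald's theorem gives consistency.

*Step 3. Inflation.* There is a constant $a\in(0,1)$ such that $p_\beta/p_0\ge q/(q+\varphi)\ge a$ for all $y$ and $\beta$. When $g=y_i$, the $i$th factor of the likelihood ratio is at least $a\varphi(0)/q(y_i)$. Hence
$$R_{\{1\}:\emptyset}\ge a^n\max_i|y_i|/C.$$
The event $\max_i|y_i|>(2/a)^n$ has probability of order $n\cdot n^{-5/4}=n^{-1/4}$. On that event $R_{\{1\}:\emptyset}\ge2^n/C$, so the test rejects $\beta=0$ for all large $n$. ∎
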